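# Sharp Bounds on the Counterfactual Harm Forced by Tightening Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets causes counterfactual harm when it turns a correct human prediction into a mistake. Straitouri, Thejaswi and Gomez Rodriguez bound the frequency of harm from below by counting the correct predictions that the sets exclude. We determine how far this bound can be raised under their testable assumption, interventional monotonicity. If the baseline is the unaided expert, it cannot be raised. It can be raised if the baseline is an incumbent system with larger sets and the expert reacts only to their own view of the instance and to the displayed set. In that setting, we first construct a causal mechanism showing that experiments can force at most $\kappa(a)$ additional harm per covered instance. Here $a$ is the expert's accuracy on those instances, and $\kappa$ interpolates linearly between the values $\kappa(1/k)=1/k-1/(2k-1)$. Then, we show that $\kappa$ is optimal at every accuracy when the number of labels is unrestricted, even for experts who satisfy all Block–Marschak inequalities up to any fixed order. In particular, with sets that always contain the ground truth, the supremum of forced harm is exactly $1/6$.

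## 1 Introduction

A tool that advises doctors or judges is rarely left unchanged. Its model is retrained and its thresholds are adjusted, and a revision that helps on average may still spoil decisions that used to be right [1]. Such losses are a form of counterfactual harm [2]. They are hard to audit because we observe each decision under only one version of the tool.

Straitouri, Thejaswi and Gomez Rodriguez [3] study this problem for systems that require an expert to pick a label from a prediction set. Some harm is visible in the logs: the expert was right, and the proposed set excludes the answer. The rest is hidden: the answer remains available, but the expert would no longer pick it. They consider two assumptions introduced in [4]. Counterfactual monotonicity rules out hidden harm. Interventional monotonicity only asks that the true label become no less likely to be picked when other labels are removed. Under the latter, they place harm in an interval whose lower end is the visible harm, and they report that this interval is often wide.

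In this work, we ask how much hidden harm experiments can *prove* to exist when interventional monotonicity holds. One may expect none, since two ordered success probabilities always admit a monotone coupling. However, an expert who is shown a set does not know which other set it will be compared with. One causal mechanism has to serve all comparisons, and this can make hidden harm unavoidable.

**Our contributions.** We allow the baseline to be an incumbent system with larger sets. We assume interventional monotonicity, and that the expert reacts only to their own view of the instance and to the displayed set.

1. If the expert's view determines the baseline set, as it does for the unaided baseline, the lower bound of [3] is sharp (Proposition 2).
2. In general, it can be raised by at most an explicit piecewise linear function $\kappa$ of accuracy, times the coverage (Corollary 1). The proof gives new simultaneous couplings of all categorical distributions (Theorem 1).
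3. The function $\kappa$ is optimal at every accuracy if the number of labels is unrestricted (Theorem 2). This remains true under higher-order monotonicity of any fixed order.

As a result, the lower bound can move up by as much as one third of the interval of [3], and no further.

**Further related work.** Our work draws on bounds for counterfactual harm, simultaneous couplings and stochastic choice.

Classical bounds on harm couple two binary outcomes [5, 6]. With a binary outcome, a shared uniform threshold attains many pairwise lower bounds at once; see [7] for a recent use. Our expert's output is categorical and the true label is withheld, so this device is unavailable.

The closest results concern simultaneous couplings, also known as correlated sampling [8]. Angel and Spinka [9] and Bavarian et al. [10] study the optimal total disagreement as a function of total variation distance. Lorberbom et al. [11] identify causal mechanisms with such couplings and show that no mechanism is maximal for all pairs. Both [9] and [11] compute the probability that the Gumbel-max mechanism [12] returns a given label twice. Their formula bounds hidden harm at accuracy $t$ by $t(1-t)/(2-t)$, which is the best previous bound we know of. We improve it at every $t\in(0,1)$ that is not the reciprocal of an integer, by a factor tending to three as $t\to1$. Our matching lower bound also respects nested sets and monotonicity, which the hard instances of [9, 10] are not required to do.

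It is classical that monotone choice probabilities need not come from a random ranking [13, 14] and, more generally, that stochastic monotonicity need not be realizable by a monotone coupling [15]. We determine the exact worst-case cost of this gap in harm. Our construction borrows the idea of locally consistent distributions on tree-like instances from Sherali–Adams integrality gaps [16, 17]. Our use of conditional winning probabilities is inspired by reduced-form auctions [18].

## 2 Tightening a system based on prediction sets

An instance has features $X$ in a finite set and a ground-truth label $Y\in[L]=\{1,\dots,L\}$. As in [3], a classifier outputs scores $m_y(x)$. The set $\mathcal C_\lambda(x)$ consists of the top-scoring label and all labels with $m_y(x)\ge1-\lambda$. We compare an incumbent threshold $\lambda_0$ with a tighter threshold $\lambda\le\lambda_0$, and write
$$T=\mathcal C_{\lambda_0}(X)\supseteq S=\mathcal C_\lambda(X).$$
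The unaided baseline of [3] is the case $\lambda_0=1$, in which $T=[L]$.

We consider structural causal models (SCMs) in which an expert who is shown a nonempty set $C$ predicts
$$\hat Y_C=f_{\hat Y}(U,Z,C)\in C,\qquad Z=f_Z(X),\qquad U\text{ independent of }(X,Y).\tag{1}$$
Here, $Z$ is the expert's view of the instance, and $U$ contains their individual characteristics and noise. The features may include information that the expert does not perceive, such as a lab result read only by the classifier. Eq. 1 says that this information reaches the expert only through the displayed set. This restriction is not made in [3], where the prediction may depend on the whole data generating process.

Experiments that show one set per trial reveal, at most, the law of $(X,Y,Z)$ and the *response function*
$$p(y\mid z,C)=\Pr\big(f_{\hat Y}(U,z,C)=y\big).$$
We call an SCM of the form (1) *compatible* if it reproduces both.

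## 3 Forced counterfactual harm

The average counterfactual harm of tightening the sets is $H=\Pr(\hat Y_T=Y,\ \hat Y_S\ne Y)$. For $\lambda_0=1$, this is the quantity studied in [3].

**Definition 1 (Forced harm).** The forced harm $H_{\min}$ is the smallest value of $H$ over all compatible SCMs.

Thus, $H_{\min}$ is the best lower bound that unlimited experimental data can support. We state the two assumptions of [3, 4] in our notation.

**Assumption 1 (Counterfactual monotonicity).** Almost surely, if $Y\in S$ and $\hat Y_T=Y$, then $\hat Y_S=Y$.

**Assumption 2 (Interventional monotonicity).** Almost surely, if $Y\in S$, then $p(Y\mid Z,S)\ge p(Y\mid Z,T)$.

Let $c=\Pr(Y\in S)$ be the coverage, which we assume to be positive. Define
$$a=\Pr(\hat Y_T=Y\mid Y\in S),\qquad a'=\Pr(\hat Y_S=Y\mid Y\in S),$$
$$H_0=\Pr(\hat Y_T=Y,\ Y\notin S),\qquad G=c(1-a).$$
The term $H_0$ is the visible harm. The bounds of [3] extend directly to any incumbent. Proofs are in Appendix A.

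**Proposition 1 (after [3]).** *Under Assumption 1, $H=H_0$. Under Assumption 2, $H_0\le H\le H_0+G$.*

For the baseline considered in [3], the lower bound is optimal.

**Proposition 2.** *Under Assumption 2, if $T$ is a function of $Z$, then $H_{\min}=H_0$. In particular, this holds for $\lambda_0=1$.*

For other incumbents, four labels suffice to force hidden harm. The following example is a variant of the three-distribution obstruction in [9, 11].

**Example.** Let $Z$ be constant and let $(Y,Y')$ be a uniform ordered pair of distinct labels in $\{1,2,3\}$. Set $T=\{Y,Y',4\}$ and $S=\{Y,4\}$. From $\{i,4\}$, the expert picks $i$ with probability $q\in[1/2,2/3)$. From any other set of two or more labels, they pick uniformly among the labels other than $4$. Removing labels never lowers the probability of a remaining label. Moreover, $H_0=0$, and tightening takes accuracy from $1/2$ to $q$.

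In a compatible SCM, let $N$ count the labels $i\le3$ with $\hat Y_{\{i,4\}}=4$. If $i$ and $j$ are two such labels, the prediction from $\{i,j,4\}$ is one of them, so one of the instances $(i,j)$ and $(j,i)$ is harmed. Hence
$$H\ge\tfrac16\,\mathbb E\tbinom N2\ge\tfrac16\,\mathbb E[N-1]=\tfrac{2-3q}{6}>0.$$
These data satisfy Assumption 2 and refute Assumption 1. At $q=1/2$, they force harm of at least $1/12$.

## 4 Bounding forced harm using races with time-varying rates

For each integer $k\ge1$, define
$$\kappa_k(t)=\frac{1+(2k^2-2k-1)\,t}{4k^2-1},\qquad \kappa(t)=\inf_{k\ge1}\kappa_k(t).\tag{2}$$
The line $\kappa_k$ meets the concave curve $t(1-t)/(2-t)$ at $t=1/(k+1)$ and $t=1/k$. Therefore, $\kappa=\kappa_k$ between these two points, and
$$\kappa(1/k)=\frac1k-\frac1{2k-1}.$$
For $k=1,2,3,4$, these values are $0$, $1/6$, $2/15$ and $3/28$. On $[1/2,1]$, we have $\kappa(t)=(1-t)/3$.

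To bound $H_{\min}$ from above, we need one mechanism that causes little harm in all comparisons. The Gumbel-max mechanism is a race in which each label runs at a constant rate equal to its probability. We let the rates vary with time, so that some labels start fast and slow down while others do the opposite. The marginal probabilities stay exactly the same.

**Theorem 1.** *For all $k,L\ge1$, there is a random map $F_k$ from distributions on $[L]$ to labels such that $F_k(P)\sim P$ for every $P$, and*
$$\Pr\big(F_k(P)=y,\ F_k(Q)\ne y\big)\le\kappa_k(t)\qquad\text{whenever }P_y\le t\le Q_y.$$

Applying this map to the response function gives our upper bound.

**Corollary 1.** *Under Eq. 1 and Assumption 2,*
$$H_{\min}\le H_0+c\,\min\{\kappa(a),\kappa(a')\}.$$

**Remark.** We have $\frac38\kappa_1+\frac58\kappa_2\equiv\frac16$. Hence, a single mixture of $F_1$ and $F_2$ keeps the probability in Theorem 1 at most $1/6$ whenever $P_y\le Q_y$. Gumbel-max does not. For $P=(t,1-t,0)$, $Q=(t,0,1-t)$ and $y=1$, it gives $t(1-t)/(2-t)$, which reaches $3-2\sqrt2>1/6$.

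## 5 Attaining the bound under higher-order monotonicity

One may hope to exclude hidden harm by testing more than Assumption 2. The natural further tests are the Block–Marschak inequalities [13].

**Definition 2 ($J$-monotonicity).** A response function is $J$-monotone if, for all $z$, all disjoint $C,D\subseteq[L]$ with $|D|\le J$, and all $y\in C$,
$$\sum_{D'\subseteq D}(-1)^{|D'|}\,p(y\mid z,C\cup D')\ge0.\tag{3}$$

For $J=1$, this implies Assumption 2 for every classifier and every pair of thresholds. At the other extreme, Falmagne [14] proved that the inequalities of all orders hold if and only if $p(\cdot\mid z,C)$ is the law of the first label of $C$ in a random ranking that does not depend on $C$. In that case, some compatible SCM satisfies Assumption 1. Our next result shows that no fixed order reduces the worst case at all.

**Theorem 2.** *For every $t\in(0,1]$, $J\ge1$ and $\varepsilon>0$, there are a finite task, a classifier, thresholds $\lambda<\lambda_0<1$ and a $J$-monotone response function such that:*

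1. *the sets always contain the ground truth, so $c=1$ and $H_0=0$;*
2. *the accuracies satisfy $t-\varepsilon\le a\le a'=t$;*
3. *every compatible SCM has $H\ge\kappa(t)-\varepsilon$.*

*The number of labels depends on $t$, $J$ and $\varepsilon$.*

For $t=1/k$, we use two families of blocks of $k$ labels, red and blue. An instance is a red block and a blue block through the true label. The tight set is the blue block. The incumbent set is the red block together with all blue blocks that meet it.

The proof plays the global structure of the blocks against their local structure. Globally, they are so well mixed that no expert can be right under both systems on much more than a fraction $1/(2k-1)$ of instances. Locally, they form trees, and on a tree there is a random ranking that is right under both systems on nearly a fraction $1/k$. We assemble these local rankings into one response function that satisfies Eq. 3 on all subsets of labels.

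**Corollary 2.** *Fix $J\ge1$ and $t\in(0,1]$. Over all finite tasks with $c=1$, $a'=t$ and a $J$-monotone response function, $\sup H_{\min}=\kappa(t)$. Moreover, under Eq. 1 and Assumption 2,*
$$H_{\min}-H_0\le\frac16,\qquad H_{\min}-H_0\le\frac G3,\qquad H_{\min}-H_0\le\frac{ca}2.$$
*With the number of labels unrestricted, none of these constants can be lowered, even for $J$-monotone experts.*

The last inequality says that experiments can force the loss of up to half of the correct predictions whose answers remain available.

**Remark.** For $t=1/2$, the construction also has $H\le1/3+\varepsilon$ in every compatible SCM. Up to $\varepsilon$, Proposition 1 gives the interval $[0,1/2]$, while the data confine harm to its middle third.

## 6 Discussion and limitations

**Assumptions.** Forced hidden harm requires the restriction in Eq. 1 and an incumbent set that the expert's view does not determine. Our results contradict no theorem of [3]. They show that counterfactual monotonicity can be refuted once it is used to compare two aided systems. In the task of Theorem 2, a calibration procedure that counts only visible harm would record zero on every sample.

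**Methodology.** We have characterized the lower end of the identified set in the worst case over tasks. We do not determine the optimal bound for a fixed number of labels, for prescribed unequal accuracies $a<a'$, or for an order $J$ that grows with $L$. The mechanisms in Theorem 1 establish compatibility and are not proposed as models of human behavior.

**Evaluation.** This work is theoretical. The tasks in Theorem 2 have many labels, and their classifiers are not calibrated. The four-label example is small enough for a human subject study, which would show whether real experts violate its inequality.

## 7 Conclusions

Under interventional monotonicity, visible harm is the best lower bound on harm relative to the unaided expert. Relative to an incumbent system, and for experts who react only to their own view and the displayed set, experiments can prove more. We have found the exact worst-case amount at each accuracy, and shown that monotonicity of any fixed order does not reduce it when the number of labels is unrestricted.

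## A Proofs

### A.1 Proof of Proposition 1

Since $\hat Y_S\in S$,
$$H=H_0+\Pr(Y\in S,\ \hat Y_T=Y,\ \hat Y_S\ne Y).\tag{4}$$
The last term vanishes under Assumption 1. It is always at most $c(1-a')$, and Assumption 2 gives $a'\ge a$. ∎

### A.2 Proof of Proposition 2

Write $T=T(Z)$. For each $z$, draw a label from $p(\cdot\mid z,T(z))$. For every other set $C$, draw a label from its conditional law, given the first label, in a maximal coupling of $p(\cdot\mid z,T(z))$ and $p(\cdot\mid z,C)$. Let $U$ be the resulting table of labels. This SCM is compatible.

In it, the predictions from $T(z)$ and $C$ both equal $y$ with probability $\min\{p(y\mid z,T(z)),p(y\mid z,C)\}$. By Assumption 2, the last term of Eq. 4 is zero. ∎

### A.3 Proof of Theorem 1

A *rate* is a measurable function $h:[0,\infty)\to[0,1]$. For $s\ge0$ and $u>0$, define
$$\phi_h(s)=\int_0^sh(r)\,dr,\qquad M_h(s)=\int_0^sh(r)e^{-r}dr,$$
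$$\tau_h(u)=\inf\{s:\phi_h(s)\ge u\},\qquad w_h(u)=e^{u-\tau_h(u)}.$$
We set $w_h(u)=0$ if $\tau_h(u)=\infty$. Note that $\tau_h(u)\le s$ if and only if $u\le\phi_h(s)$. Expectations of functions of $u$ refer to a standard exponential variable.

**Lemma 1.** *For all rates $h$ and $g$:*

*(a) $w_h$ is nonincreasing with values in $[0,1]$. If $g\le h$, then $w_g\le w_h$.*

*(b) $\mathbb E w_h=M_h(\infty)$ and $\mathbb E w_h^2=2\int_0^\infty(e^{\phi_h(s)}-1)e^{-2s}ds$.*

*(c) If $M_h\ge M_g$ pointwise, then $\mathbb E[w_h\psi]\ge\mathbb E[w_g\psi]$ for every nonincreasing $\psi$ with values in $[0,1]$.*

*Proof.* (a) If $s=\tau_h(u)$ is finite, then $w_h(u)=e^{-(s-\phi_h(s))}$, and $s-\phi_h(s)$ is nonnegative and nondecreasing. If $g\le h$, then $\tau_g\ge\tau_h$.

(b) Write $e^{-\tau_h(u)}=\int_0^\infty\mathbb 1\{u\le\phi_h(s)\}e^{-s}ds$. By Fubini's theorem,
$$\mathbb E[w_h(u)\mathbb 1\{u\le v\}]=\int_0^ve^{-\tau_h(u)}du=\int_0^\infty\min\{v,\phi_h(s)\}e^{-s}ds.\tag{5}$$
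Letting $v\to\infty$ gives the first identity. For the second, substitute $e^{-2\tau_h(u)}=2\int_0^\infty\mathbb 1\{u\le\phi_h(s)\}e^{-2s}ds$ into $\mathbb E w_h^2=\int_0^\infty e^{u-2\tau_h(u)}du$.

(c) Fubini's theorem gives $\int_0^s\phi_h(r)e^{-r}dr=\int_0^sM_h(r)e^{r-s}dr$, and this is at least the same quantity for $g$. With $s_0=\tau_h(v)$, possibly infinite, the right side of Eq. 5 equals
$$\int_0^{s_0}\phi_he^{-s}ds+ve^{-s_0}\ \ge\ \int_0^{s_0}\phi_ge^{-s}ds+ve^{-s_0}\ \ge\ \int_0^\infty\min\{v,\phi_g\}e^{-s}ds.$$
This proves the claim for indicators of initial intervals. Every admissible $\psi$ is a mixture of such indicators. ∎

**Lemma 2.** *For each $k\ge1$, there are rates $(g_t)_{t\in[0,1]}$, pointwise nondecreasing in $t$, such that:*

*(a) $\mathbb E w_{g_t}=t$ and $t-\mathbb E w_{g_t}^2\le\kappa_k(t)$;*

*(b) for every distribution $P$ on $[L]$, there are rates $h_1,\dots,h_L$ with $\sum_yh_y\equiv1$, $M_{h_y}(\infty)=P_y$ and $M_{h_y}\ge M_{g_{P_y}}$.*

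*Proof for $k=1$.* Let
$$g_t(s)=\begin{cases}\frac12\mathbb 1\{e^{-s}\le2t\},&t\le\frac12,\\[2pt]1-\frac12\mathbb 1\{e^{-s}\le2(1-t)\},&t\ge\frac12.\end{cases}$$
These rates are nondecreasing in $t$ and have $M_{g_t}(\infty)=t$. By Lemma 1(b), $\mathbb E w_{g_t}^2$ equals $4t^2/3$ for $t\le1/2$ and $(4t-1)/3$ for $t\ge1/2$. Since $4t^2\ge4t-1$, part (a) follows.

For (b), take $h_y\equiv P_y$ if no probability exceeds $1/2$. If $P_m>1/2$, take $h_m=g_{P_m}$ and $h_y=(1-h_m)P_y/(1-P_m)$ for $y\ne m$, with $h_y=0$ if $P_m=1$. In both cases, the rates sum to one and $M_{h_y}(\infty)=P_y$. Each label with $P_y\le1/2$ has $h_y\le1/2$, so
$$\int_s^\infty h_y(r)e^{-r}dr\le\min\{P_y,e^{-s}/2\}=\int_s^\infty g_{P_y}(r)e^{-r}dr.$$
Subtracting from $P_y$ gives $M_{h_y}\ge M_{g_{P_y}}$.

*Proof for $k\ge2$.* We first construct a perturbation $b(t)$. On $[0,1)$, let
$$\Pi(t)=\Big(t-\frac1{k+1}\Big)\Big(t-\frac1k\Big),\qquad\Gamma(t)=\frac{(2-t)(3-t)}{1-t},\qquad\beta=-\frac{k(k+1)}{4k^2-1}\,\Pi\,\Gamma.$$
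We claim that $\beta$ is concave. We have $(\Pi\Gamma)''=2\Gamma+2\Pi'\Gamma'+\Pi\Gamma''$ and $\Gamma(t)=4-t+2/(1-t)$. On $[1/2,1)$, all three terms are nonnegative. On $[0,1/2]$,
$$\Gamma\ge6,\quad1\le\Gamma'\le7,\quad0\le\Gamma''\le32,\quad\Pi'\ge-\tfrac56,\quad\Pi\ge-\tfrac1{144}.$$
Hence $(\Pi\Gamma)''\ge12-\frac{35}3-\frac29>0$, which proves the claim.

The tangents to $\beta$ at its two zeros are
$$\beta_1(t)=\sigma_1\Big(t-\frac1{k+1}\Big),\qquad\beta_2(t)=\sigma_2\Big(\frac1k-t\Big),$$
where $\sigma_1=\Gamma(\frac1{k+1})/(4k^2-1)$ and $\sigma_2=\Gamma(\frac1k)/(4k^2-1)$. Both $\sigma_1$ and $\sigma_2$ lie in $(0,1/2]$, because $\Gamma(1/2)=15/2$. Define
$$b(t)=\max\big\{-\min\{t,1-t\},\ \min\{\beta_1(t),\beta_2(t)\}\big\}.$$
By concavity, $b\ge\beta$. Also, $b$ is $1$-Lipschitz and $b(0)=b(1)=0$, so $|b(t)|\le\min\{t,1-t\}$.

Next, we show that every distribution $P$ satisfies
$$\sum_yb(P_y)\le0.\tag{6}$$
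Let $I$ be the set of labels with $b(P_y)=\min\{\beta_1(P_y),\beta_2(P_y)\}$. If some $m\notin I$ has $P_m>1/2$, then $b(P_m)=-(1-P_m)$, and the other terms sum to at most $1-P_m$. Otherwise, the labels outside $I$ contribute $-r$, where $r$ is their total probability. There are then two cases.

- If $|I|\ge k+1$, the labels in $I$ contribute at most $\sigma_1\big(1-r-|I|/(k+1)\big)\le0$.
- If $|I|\le k$, they contribute at most $\sigma_2\big(|I|/k-1+r\big)\le r$.

This proves Eq. 6.

Now let $\omega(s)=2e^{-s}-1$ and $g_t=t+b(t)\,\omega$. Since $|\omega|\le1$, each $g_t$ is a rate and the family is nondecreasing in $t$. Moreover,
$$\int_0^s\omega(r)e^{-r}dr=e^{-s}-e^{-2s}\ge0,\tag{7}$$
and this integral tends to zero as $s\to\infty$. Hence $\mathbb E w_{g_t}=t$.

We have $e^{\phi_{g_t}(s)}\ge e^{ts}\big(1+b(t)\int_0^s\omega\big)$. For $t<1$, Lemma 1(b) therefore gives
$$\mathbb E w_{g_t}^2\ \ge\ \frac t{2-t}+\frac{2(1-t)}{(2-t)^2(3-t)}\,b(t)\ \ge\ \frac t{2-t}+\frac{2(1-kt)((k+1)t-1)}{(4k^2-1)(2-t)}\ =\ t-\kappa_k(t),$$
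where the second step uses $b\ge\beta$. For $t=1$, we have $\mathbb E w_{g_1}^2=1$ and $\kappa_k(1)\ge0$. This proves (a).

For (b), Eq. 6 lets us choose $\theta\in[0,1)$ such that the numbers $b_y=(1-\theta)b(P_y)+\theta P_y$ sum to zero. They satisfy $-P_y\le b(P_y)\le b_y\le P_y$. Thus, the functions $h_y=P_y+b_y\omega$ are nonnegative and sum to one. Eq. 7 gives $M_{h_y}(\infty)=P_y$ and $M_{h_y}\ge M_{g_{P_y}}$. ∎

We now prove the theorem. Draw independent standard exponential variables $E_1,\dots,E_L$, shared by all distributions. Given $P$, take the rates from Lemma 2(b), and let $F_k(P)$ be the label that minimizes $\tau_{h_y}(E_y)$.

Since $\Pr(\tau_{h_y}(E_y)>s)=e^{-\phi_{h_y}(s)}$ and $\sum_y\phi_{h_y}(s)=s$, the minimum is finite and unique almost surely. Condition on $E_y=u$ with $s=\tau_{h_y}(u)$ finite. Label $y$ wins exactly when $E_{y'}>\phi_{h_{y'}}(s)$ for all $y'\ne y$. This has probability $e^{-(s-u)}=w_{h_y}(u)$. By Lemma 1(b), $F_k(P)\sim P$.

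Let $h$ and $h'$ be the rates of $y$ under $P$ and $Q$, and write $g=g_{P_y}$ and $g'=g_{Q_y}$. Given $E_y$, winning both races requires each other variable to exceed the larger of two nonnegative thresholds. Their maximum is at most their sum, so the conditional probability is at least $w_hw_{h'}$. Applying Lemma 1(c) twice,
$$\Pr\big(F_k(P)=F_k(Q)=y\big)\ge\mathbb E[w_hw_{h'}]\ge\mathbb E[w_gw_{h'}]\ge\mathbb E[w_gw_{g'}].$$
If $P_y\le t\le Q_y$, then $w_g\le w_{g_t}\le w_{g'}$ by Lemma 1(a). Since $P_y=\mathbb E w_g$, we conclude that
$$\Pr\big(F_k(P)=y,\ F_k(Q)\ne y\big)\le\mathbb E[w_g(1-w_{g'})]\le\mathbb E[w_{g_t}(1-w_{g_t})]\le\kappa_k(t).\qquad∎$$

### A.4 Proof of Corollary 1

Let $U=F_k$ and $f_{\hat Y}(U,z,C)=F_k\big(p(\cdot\mid z,C)\big)$. This SCM is compatible. Given $(X,Y)$ with $Y\in S$, Assumption 2 and Theorem 1 bound the probability of harm both by $\kappa_k\big(p(Y\mid Z,T)\big)$ and by $\kappa_k\big(p(Y\mid Z,S)\big)$. Since $\kappa_k$ is affine, the last term of Eq. 4 is at most $c\min\{\kappa_k(a),\kappa_k(a')\}$. Take the infimum over $k$. ∎

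### A.5 Proof of Theorem 2

Fix $k\ge2$, $J\ge1$ and $\varepsilon\in(0,1)$. We work with partitions of $[L]$ into *blocks* of size $k$, and treat blocks from different partitions as distinct. Paths and cycles refer to the bipartite incidence graph of labels and blocks. Their length is the number of blocks they contain.

**Lemma 3.** *Let $d=\lceil32k^2/\varepsilon^2\rceil$. For every $\ell$ and all sufficiently large multiples $L$ of $k$, there are $d$ red and $d$ blue partitions of $[L]$ such that:*

*(a) for each color and each $W\subseteq[L]$, the fraction of blocks of that color that meet $W$ is at most $1-(1-|W|/L)^k+\varepsilon$;*

*(b) at most a fraction $\varepsilon/(2kd)$ of all blocks lie on a cycle of length at most $\ell$.*

*Proof.* Cut $2d$ independent uniform permutations of $[L]$ into consecutive blocks.

For (a), fix a color and a set $W$. Comparing sampling with and without replacement, the expected fraction is at most $1-(1-|W|/L)^k+k^2/L$. Reveal the $dL$ entries of the permutations one at a time. A transposition changes the number of blocks meeting $W$ by at most two, so the Doob martingale of this number has increments bounded by two. By Azuma's inequality, the fraction exceeds its mean by $\varepsilon/2$ with probability at most $\exp(-\varepsilon^2dL/(32k^2))\le e^{-L}$. A union bound over the $2^{L+1}$ choices shows that (a) holds with probability tending to one.

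For (b), explore the incidence graph from a given block until all blocks within distance $\ell$ are revealed. This draws at most $N_0$ labels, where $N_0$ depends only on $k$, $d$ and $\ell$. Each draw is uniform over at least $L-N_0$ labels. The explored graph is a tree unless a draw repeats a label already seen, which has probability at most $N_0^2/(L-N_0)$. The expected fraction of blocks on short cycles thus tends to zero, and Markov's inequality gives (b) with probability tending to one. ∎

Given these partitions, draw $Y$ uniformly from $[L]$. Then, independently given $Y$, draw a uniform red block $R$ and a uniform blue block $B$ containing $Y$. Each of $R$ and $B$ is uniform among the blocks of its color, and $Y$ is uniform on either block given that block. Let $T_R$ be the union of $R$ and all blue blocks that meet it. Then
$$Y\in B\subseteq T_R,\qquad|T_R|\le k^2d.$$

**Lemma 4.** *For all maps $\xi$ from red blocks to labels and $\xi'$ from blue blocks to labels,*
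$$\Pr\big(\xi(R)=\xi'(B)=Y\big)\le\frac1{2k-1}+\varepsilon.$$

*Proof.* Let $\theta(y)=\Pr(\xi(R)=y\mid Y=y)$, and define $\theta'$ likewise from $\xi'$. By conditional independence, the probability in question is $\mathbb E[\theta(Y)\theta'(Y)]\le\frac12\big(\mathbb E\theta(Y)^2+\mathbb E\theta'(Y)^2\big)$. By symmetry, it suffices to bound $\mathbb E\theta(Y)^2$.

Since $Y$ is uniform on $R$ given $R$,
$$\mathbb E\theta(Y)^2=\mathbb E\big[\theta(Y)\mathbb 1\{\xi(R)=Y\}\big]\le\frac1k\,\mathbb E\max_{y\in R}\theta(y).$$
Apply Lemma 3(a) to the sets $\{y:\theta(y)>s\}$ and integrate over $s\in[0,1]$. This bounds the expected maximum by $\varepsilon$ plus the expected maximum of $k$ independent copies of $\theta(Y)$. As in [19], we express the latter through the quantile function $\theta^*$ of $\theta(Y)$:
$$\mathbb E\theta(Y)^2\le\int_0^1\theta^*(u)u^{k-1}du+\frac\varepsilon k\le\frac12\,\mathbb E\theta(Y)^2+\frac1{2(2k-1)}+\frac\varepsilon k.$$
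Rearranging and using $k\ge2$ proves the claim. ∎

**Lemma 5.** *There is an $\ell$, depending only on $k$, $J$ and $\varepsilon$, such that any partitions given by Lemma 3 admit a $J$-monotone response function $p(y\mid C)$ with $\mathbb E\,p(Y\mid T_R)\ge1/k-\varepsilon$.*

*Proof.* **Parameters.** Choose $\gamma\in(0,1)$ and an integer $N\ge2$ such that
$$\gamma^{k^2d+kd+1}(1-1/N)\ge1-\varepsilon.\tag{8}$$
Let $I(m)=\int_\gamma^1s^{m-1}(1-s)^Jds$. This is positive and decreasing in $m$. Restricting the integral to $s\ge(1+\gamma)/2$ shows that $I(m)/\gamma^m\to\infty$. We can therefore choose an integer $K>\max\{J,k^2d\}$ and then an integer $r\ge1$ such that
$$I(m)\ge2^J\gamma^m\ \text{ for all }m>K-J,\qquad2^JK^2\gamma^r\le I(K).\tag{9}$$
Set $\ell=rK^2$. Call a block *good* if it lies on no cycle of length at most $\ell$.

**Rankings on forests.** A *state* of a label consists of a role in $[k]$ and a height in $\mathbb Z_N$. A label with role $1$ is a *leader*. A block is *satisfied* if the following conditions hold:

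- its labels have distinct roles;
- its non-leaders have a common height $j$;
- its leader has height $j+1$ if the block is red, and height $j$ if it is blue.

Whatever the state of one label in a block, there are exactly $(k-1)!$ ways to satisfy the block.

An assignment of states determines a ranking. Leaders come first, in decreasing order of height, with heights represented in $\{0,\dots,N-1\}$. All remaining ties are broken by label index. The order of two labels depends only on their indices and states.

Let $\mathcal A$ be an acyclic family of blocks and $C$ a set of labels. Write $\mathcal A[C]$ for the blocks that lie on paths in $\mathcal A$ between labels of $C$. We use the following fact.

> $(\ast)$ Under a uniform assignment satisfying $\mathcal A$, the law of the states of $C$ depends only on $\mathcal A[C]$.

Indeed, within each component of $\mathcal A$, the labels of $C$ and the blocks of $\mathcal A[C]$ form a connected or empty set. We can therefore add the other blocks one at a time so that each contains at most one label already assigned. The number of ways to satisfy each added block does not depend on the states already assigned. Hence, all assignments to $C$ and the labels of $\mathcal A[C]$ that satisfy $\mathcal A[C]$ have equally many extensions. This proves $(\ast)$. In particular, the state of any single label is uniform.

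**Local distributions.** For $|C|\le K$, let $\mathcal F_C$ consist of the blocks on paths of at most $r$ good blocks between labels of $C$. Each pair of labels has at most one such path, since two would create a cycle of good blocks of length at most $2r\le\ell$. Thus, $|\mathcal F_C|\le\ell$, and so $\mathcal F_C$ is acyclic.

Keep each block of $\mathcal F_C$ independently with probability $\gamma$, and draw a uniform assignment satisfying the kept blocks. Let $\mu_C$ be the law of the resulting ranking, and put
$$\rho(y\mid C)=\mu_C(y\text{ is first in }C).$$
For $|C|>K$, put $\rho(y\mid C)=1/|C|$.

These distributions are nearly consistent. Let $C\subseteq C'$ with $|C'|\le K$, so that $\mathcal F_C\subseteq\mathcal F_{C'}$, and use the same coins for both families. The kept paths between labels of $C$ are the same in both, unless two labels of $C$ are joined in the forest $\mathcal F_{C'}$ by a kept path of length more than $r$. That event has probability at most $K^2\gamma^r$. By $(\ast)$,
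$$\big|\rho(y\mid C)-\mu_{C'}(y\text{ is first in }C)\big|\le K^2\gamma^r.\tag{10}$$

**The response function.** For $y\in C$, define
$$p(y\mid C)=\gamma^{|C|}\rho(y\mid C)+\frac{1-\gamma^{|C|}}{|C|}.\tag{11}$$
This is a distribution on $C$. To verify Eq. 3, let $m=|C|$. The second term of Eq. 11 equals $\int_\gamma^1s^{|C|-1}ds$, so its contribution to the alternating sum is
$$\int_\gamma^1s^{m-1}(1-s)^{|D|}ds\ge I(m).$$
It remains to show that the first term contributes at least $-I(m)$.

If $m>K-J$, it contributes at least $-2^J\gamma^m$, and Eq. 9 applies.

If $m\le K-J$, let $C'=C\cup D$. Replace each $\rho(y\mid C\cup D')$ by $\mu_{C'}(y\text{ is first in }C\cup D')$. By Eqs. 9 and 10, this changes the sum by at most $I(K)\le I(m)$. After the replacement, the sum equals
$$\gamma^m\,\mathbb E_{\mu_{C'}}\Big[\mathbb 1\{y\text{ is first in }C\}\prod_{y'\in D}\big(1-\gamma\,\mathbb 1\{y\text{ precedes }y'\}\big)\Big]\ge0.$$
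Hence, $p$ is $J$-monotone.

**Accuracy.** Call a red block *clean* if it and all blue blocks meeting it are good. A block that is not good prevents at most $kd$ red blocks from being clean. By Lemma 3(b), $R$ is clean with probability at least $1-\varepsilon$.

Fix a clean $R$ and a label $y\in R$. The block $R$ and the at most $kd$ blue blocks meeting it belong to $\mathcal F_{T_R}$, because each is a path of length one between labels of $T_R$. They are all kept with probability at least $\gamma^{kd+1}$. Given the kept blocks, $y$ is a leader of nonzero height with probability $(1-1/N)/k$.

On these events, any other leader in $T_R$ lies in a blue block through a non-leader of $R$. Its height is therefore one less than that of $y$, and so $y$ is first in $T_R$. Eqs. 8 and 11 give $p(y\mid T_R)\ge(1-\varepsilon)/k$. Averaging,
$$\mathbb E\,p(Y\mid T_R)\ge\frac{(1-\varepsilon)^2}k\ge\frac1k-\varepsilon.\qquad∎$$

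We now prove the theorem, starting with $t=1/k$ for $k\ge2$. Take $X=(R,B)$, a constant view $Z$, and the response function of Lemma 5.

To realize $T=T_R$ and $S=B$, let $m_y(X)$ be proportional to $L^4$ on $S$, to $L^2$ on $T\setminus S$, and to $1$ elsewhere. The normalizing constant lies in $[L^4,L^5]$. Hence, the thresholds $\lambda=1-L^{-1}$ and $\lambda_0=1-L^{-3}$ produce $S$ and $T$.

We have $c=1$. Since $Y$ is uniform on $B$ given $B$, we have $a'=1/k$. Lemma 5 and monotonicity give $1/k-\varepsilon\le a\le a'$.

Consider any compatible SCM. As $U$ is independent of the instance, we may condition on it and apply Lemma 4 to $\xi(R)=f_{\hat Y}(U,Z,T_R)$ and $\xi'(B)=f_{\hat Y}(U,Z,B)$. This gives
$$H=a-\Pr(\hat Y_T=\hat Y_S=Y)\ge\frac1k-\frac1{2k-1}-2\varepsilon=\kappa(1/k)-2\varepsilon.$$
For $k=2$, we can instead let $\xi'(B)$ be the label of $B$ that the expert does not pick. Lemma 4 then gives $H\le1/3+\varepsilon$, as stated in Section 5.

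For $t=1$, take $T=S=\{Y\}$ and the uniform response function, which satisfies Eq. 3 for every $J$.

For a general $t\in[1/(k+1),1/k]$, build the tasks for $k$ and $k+1$ on a common, sufficiently large multiple $L$ of $k(k+1)$. Mix them with weights that give $a'=t$, and let $Z$ indicate which task was drawn. The bounds above hold conditionally on $Z$, and $\kappa$ is affine on this interval. Hence $a\ge t-\varepsilon$ and $H\ge\kappa(t)-2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### A.6 Proof of Corollary 2

The value of the supremum follows from Corollary 1 and Theorem 2. The three inequalities follow from Corollary 1 and the bounds
$$\kappa\le\tfrac38\kappa_1+\tfrac58\kappa_2=\tfrac16,\qquad\kappa(a)\le\kappa_1(a)=\frac{1-a}3,\qquad\kappa(a)\le\frac{a(1-a)}{2-a}\le\frac a2.$$
Theorem 2 with $t=1/2$ and $\varepsilon\to0$ shows that the first two constants are optimal. With $t=1/k$, it gives ratios $(H_{\min}-H_0)/(ca)$ that approach $(k-1)/(2k-1)$. These tend to $1/2$ as $k\to\infty$. ∎
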